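# The k-Feature Set problem for h-fold nested Boolean bags is W\*[h+2]-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature subset selection is studied for examples that are bags (sets) of vectors, as when a patient is described by the expression profiles of individual cells. With the number of selected features as the parameter, the problem is shown to be W\*[3]-complete for Boolean features and W[4]-complete for categorical ones. For bags nested to any fixed depth $h$, the two classes are W\*[h+2] and W[2h+2]. It is also proved, without complexity assumptions, that circuits of fixed-parameter size which see only the selected Boolean values need $2h+1$ layers of unbounded gates to check a solution. Hence the known inclusion W\*[t] ⊆ W[2t−2] cannot be improved by means of such circuits.

## 1 Introduction

A microarray summarizes a tissue by one vector of expression levels. The Feature Set problem asks for $k$ genes that suffice to tell apart any two such Boolean vectors with different diagnoses. Single-cell technologies return instead a collection of vectors, one per cell. The corresponding problem is the following:

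- **Input:** A set of examples, each consisting of a binary target value and a *bag* (a nonempty set) of vectors with $n$ features, and an integer $k>0$.
- **Question:** Is there a set $S$ of at most $k$ features such that bags with different target values remain different sets once all their vectors are restricted to $S$?

For instance, both features are needed to distinguish $\{00,11\}$ from $\{01,10\}$. Bags are the data of multiple-instance learning, which originated in drug activity prediction [7]. Bags of bags are also in use [13]: a patient may be a set of biopsies, each of them a set of cells.

Feature Set is NP-complete [6], and Cotta and Moscato [5] proved it W[2]-complete. The same holds over arbitrary alphabets [1]. The membership proof in [5] has a peculiarity. It places the problem in W\*[2], a class whose small gates may grow with $k$ [9], and then appeals to the equality W\*[2] = W[2] of Downey and Fellows [8]. For $t\ge3$, the best result known to us is W[t] ⊆ W\*[t] ⊆ W[2t−2], due to Chen, Flum and Grohe [4]. One may thus ask whether the star is a mere convenience of that proof, or whether it belongs to the problem.

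This work shows that it belongs to the problem. For bags nested to a fixed depth $h$, Boolean feature selection is W\*[h+2]-complete, whereas a single categorical feature makes it W[2h+2]-complete. The two sides of the inclusion W\*[t] ⊆ W[2t−2] are therefore the Boolean and the categorical versions of one problem. Complete problems were previously found for W[3] [1, 2, 4], W[4] [2] and W\*[3] [4]. For W\*[t] with $t\ge4$, we know of none outside logic and circuit satisfiability.

A further result concerns membership proofs that, like the one in [5], use the data only to fetch the values of the selected features. An unconditional circuit lower bound shows that such proofs cannot do better than W[2h+2], even for Boolean data. This bound does not separate the classes themselves. The completeness results are given in Section 2, and the lower bound in Section 3.

## 2 Parameterized Complexity of Bag Feature Set

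Let a *0-bag*, or *cell*, be a vector in $\Sigma^n$, and let a *$(j+1)$-bag* be a nonempty finite set of $j$-bags. For $S\subseteq\{1,\dots,n\}$, the projection $\pi_S(x)$ of a cell is its restriction to $S$, and $\pi_S(B)=\{\pi_S(B'):B'\in B\}$. For each fixed $h\ge0$, the $h$-Bag Feature Set problem is:

- **Instance:** $h$-bags $B^{(1)},\dots,B^{(m)}$, targets $t^{(1)},\dots,t^{(m)}\in\{0,1\}$, and an integer $k>0$.
- **Question:** Is there a set $S$ with $|S|\le k$ such that $\pi_S(B^{(i)})\ne\pi_S(B^{(j)})$ whenever $t^{(i)}\ne t^{(j)}$?

The parameter is $k$. The problem is *Boolean* if $\Sigma=\{0,1\}$, and *categorical* if $\Sigma$ is part of the input. Examples are called positive or negative according to their targets. The $h$-bag $\{\cdots\{x\}\cdots\}$ with the single cell $x$ is written $\langle x\rangle$.

Recall that the *weft* of a circuit is the largest number of large AND and OR gates on an input-output path. W[t] consists of the problems with a parameterized reduction to deciding whether a circuit of weft $t$ accepts an input of weight $k$, where the depth and the fan-in of small gates are constant. W\*[t] is defined likewise, with these two quantities bounded by a computable function of $k$.

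**Proposition 1:** For every fixed $h\ge0$, Boolean $h$-Bag Feature Set is W\*[h+2]-complete.

**Proof:** Hardness is established in Subsection 2.1, and membership in Subsection 2.2. □

**Proposition 2:** For every fixed $h\ge0$, categorical $h$-Bag Feature Set is W[2h+2]-complete, even if all features but one are Boolean.

**Proof:** Hardness is established in Subsection 2.3, and membership in Subsection 2.4. □

In particular, the Boolean problem for ordinary bags lies in W[3] if, and only if, W\*[3] = W[3].

### 2.1 The Boolean problem is W\*[h+2]-hard

Consider disjoint nonempty *blocks* $V_1,\dots,V_K$. A *choice* picks one element $s_i$ from each $V_i$, and a *test* is a statement of the form $s_i\in A$. Given a bound $r$, define:

- a *0-formula* is a Boolean function of at most $r$ tests;
- a *$(j+1)$-formula* is a Boolean function of at most $r$ disjunctions, each of arbitrarily many $j$-formulas.

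Functions are given by truth tables. Using one-term disjunctions, a formula can be regarded as one of any higher level.

The following normal form relies on the techniques of [4, 8, 9]. It is proved here in the exact shape required.

**Lemma 1:** Deciding whether some choice satisfies a given conjunction of $h$-formulas is W\*[h+2]-hard with parameter $K+r$. This holds even if every 0-formula has at most one test per block.

**Proof:** Let $(C,k)$ be an instance of the defining problem of W\*[h+2]. Express large ANDs through ORs and negations. For some $r$ depending only on $k$, every gate of weft 0 depends on at most $r$ variables. Also, every gate of weft at most $j+1$ is a function of at most $r$ disjunctions of gates of weft at most $j$. The bound $r$ will be enlarged as needed, always as a function of $k$.

*The lowest disjunctions.* Each of these is a DNF $G$ with at most $r$ literals per term. Call the set of unnegated variables of a term its *head*. For a head $P$ of $G$, let $\mathcal H_{G,P}$ consist of the minimal sets of size at most $k$ that contain a negated variable of every term with head $P$. There are at most $r^k$ of them, and a bounded search tree finds them. A set $Z$ of $k$ true variables satisfies $G$ exactly when it contains some head $P$ and no member of $\mathcal H_{G,P}$.

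Let $\mathcal L$ contain all one-variable sequences. Let it also contain all sequences of at most $k$ distinct variables lying inside one set $P$ or $P\cup H$, over all $G$, $P$ and $H\in\mathcal H_{G,P}$. This list has fixed-parameter size and is closed under nonempty prefixes.

Create a block $V_I$ for each nonempty $I\subseteq\{1,\dots,k\}$. It holds copies of the sequences of length $|I|$ in $\mathcal L$, plus a symbol $\bot$ if $|I|>1$. The set $Z=\{z_1,\dots,z_k\}$ is represented by taking $s_I=(z_i)_{i\in I}$ if this sequence is in $\mathcal L$, and $s_I=\bot$ otherwise.

For $|I|>1$, the value $s_I$ is determined by $s_{I\setminus\{\max I\}}$ and $s_{\{\max I\}}$. This dependence, and the distinctness of the $z_i$, are enforced by conjuncts that each forbid one pair or triple of values.

Write $Z_I=\{z_i:i\in I\}$. Whether $Z_I$ is a head of $G$ depends only on $s_I$. Whether $Z_I$ is a head with $Z_J\in\mathcal H_{G,Z_I}$ depends only on $s_{I\cup J}$. Both statements are false on $\bot$, and constant when the index set is empty. Thus $G$ is a function of at most $2^k+4^k$ tests. Gates of weft at most 1 become 0-formulas, and $C$ unfolds into an $(h+1)$-formula of fixed-parameter size,
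$$f\Big(\bigvee_b F_{1b},\dots,\bigvee_b F_{rb}\Big).$$

*The highest disjunctions.* For each $a\le r$, add a block whose chosen element $w_a$ is either an index $b\ge1$ of the $a$-th disjunction or 0. Replace the formula above by the conjuncts
$$(w_a=b)\to F_{ab},\qquad (w_a=0)\to\neg F_{ab},\qquad f(w_1\ne0,\dots,w_r\ne0).$$
All of them are $h$-formulas, and satisfiability is preserved.

*One test per block.* Finally, make $r$ copies of every block, and address the $a$-th test of each 0-formula to the $a$-th copy. Add conjuncts stating that an element is chosen in the first copy exactly when it is chosen in any other given copy. Each of them uses two tests on different blocks. □

Now take an instance of Lemma 1, and view each conjunct as a tree of height $h$ whose nodes are formulas. After padding, every internal node has exactly $r$ nonempty disjunctions, and every leaf has the form $f(s_1\in A_1,\dots,s_K\in A_K)$ with $A_i\subseteq V_i$.

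The *label* of a node consists of its truth table and its *slot*. The slot is the index of the disjunction of its parent in which it occurs, or 0 for a root. A label takes $\lambda$ bits, where $\lambda$ depends only on $K+r$.

The features are the elements of $V_1,\dots,V_K$, together with $(h+1)\lambda+2$ new features, each forming a block by itself. Let $K'$ be the total number of blocks. The cell of a leaf is defined as follows:

- on the old features it is the indicator vector of $A_1\cup\dots\cup A_K$;
- on the next $(h+1)\lambda$ features it lists, by height, the labels on its path to the root;
- on the last two features it is 00.

The bag of an internal node is the set of the bags of its children.

Let $\mathcal T_0=\{0,1\}^{K'}$, and let $\mathcal T_{j+1}$ consist of the nonempty subsets of $\mathcal T_j$. The members of these sets are called *types*. Under a choice from the $K'$ blocks, every $j$-bag projects to a type in $\mathcal T_j$. The label of $\tau\in\mathcal T_j$ is read from the height-$j$ field of its lexicographically first vector, with meaningless strings read as some fixed label.

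A value is now assigned to each type $\tau$. Let $f$ be the function in its label.

- If $j=0$, then $\mathrm{val}(\tau)$ is $f$ applied to the first $K$ bits of $\tau$.
- If $j>0$, then $\mathrm{val}(\tau)=f(b_1,\dots,b_r)$, where $b_a=1$ exactly when $\tau$ has a member with slot $a$ and value 1.

All cells below a node carry the label of that node. Hence, by induction on the height,
$$\text{the projected bag of a node has value 1}\iff\text{the node is true.}\tag{1}$$

For a type $\tau$, let $\tau^*$ be the bag obtained by repeating the $i$-th bit of each vector over the whole $i$-th block. It projects to $\tau$ under every choice. The budget is $K'$, and the examples are:

1. the bags of the roots (positive);
2. the bags $\tau^*$, for all $\tau\in\mathcal T_h$ of value 0 whose vectors all end in 00 (negative);
3. the bag $\langle\mathbf 1\rangle$, where $\mathbf 1$ is the all-ones cell (positive);
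4. the bags $\langle x_i\rangle$, $1\le i\le K'$, where $x_i$ is 0 exactly on the $i$-th block (negative).

The number of types depends only on the parameter, so the construction takes fixed-parameter time.

The examples in items 3 and 4 are distinguished exactly when $S$ meets every block. Thus any solution is a choice. Under a choice, the last two features distinguish items 3 and 4 from items 1 and 2. By (1), a root collides with an example of item 2 exactly when it is false. The solutions are therefore the satisfying choices.

### 2.2 The Boolean problem belongs to W\*[h+2]

As in [5], take inputs $v[b,i]$ for $b\le k$ and $i\le n$, and require $\bigwedge_b\bigvee_i v[b,i]$. An input of weight $k$ then selects one feature for each $b$, possibly with repetitions. This is harmless, since supersets of feature sets are feature sets.

The value of the $b$-th selected feature in a cell $x$ is $\bigvee_{i:x_i=1}v[b,i]$. Define types as before, now with $\mathcal T_0=\{0,1\}^k$. The statement $E(x,\tau)$ that $x$ projects to $\tau$ is a conjunction of $k$ such values or their negations. For a $j$-bag $B$ with $j\ge1$ and $\tau\in\mathcal T_j$, put
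$$E(B,\tau)=\bigwedge_{\sigma\in\tau}\ \bigvee_{B'\in B}E(B',\sigma)\ \wedge\bigwedge_{\sigma\in\mathcal T_{j-1}\setminus\tau}\neg\bigvee_{B'\in B}E(B',\sigma).$$
This holds exactly when $B$ projects to $\tau$. Gates ranging over types are small, so its weft is at most $j+1$. The selected features form a solution exactly when
$$\bigwedge_{t^{(i)}\ne t^{(j)}}\ \bigwedge_{\tau\in\mathcal T_h}\neg\big(E(B^{(i)},\tau)\wedge E(B^{(j)},\tau)\big).$$
The whole circuit has constant depth, fixed-parameter size and weft at most $h+2$.

### 2.3 The categorical problem is W[2h+2]-hard

Call a disjunction of variables a formula of *rank* 0. Call $\bigvee_a\bigwedge_bF_{ab}$ a formula of rank $j+1$ if all $F_{ab}$ have rank $j$. Deciding whether a conjunction $\bigwedge_eF_e$ of rank-$h$ formulas has a satisfying assignment of weight $k$ is W[2h+2]-complete. This is the monotone normalization theorem for even levels [10, Chapter 7]. By monotonicity, weight at most $k$ may be asked for instead. All indices $a,b,e$ start at 1.

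There will be one Boolean feature per variable, and one categorical feature, the *tag*, whose values are sequences of integers. Fix a set $S$ containing the tag, and regard its other members as the true variables. Write $B\equiv B'$ for $\pi_S(B)=\pi_S(B')$.

Let $a\cdot B$ be the result of prefixing $a$ to every tag in $B$. For $j$-bags with $j\ge1$, define the $j$-bag $[B_a]_a=\bigcup_a a\cdot B_a$. The tags reveal the origin of every member, so
$$[B_a]_a\equiv[B'_a]_a\iff B_a\equiv B'_a\text{ for all }a.\tag{2}$$

For each formula $F$ of rank $j$, two $j$-bags will be built such that
$$P_F\equiv N_F\iff F\text{ is false.}\tag{3}$$
For rank 0, let $P_F$ be the zero vector and $N_F$ the indicator vector of the variables of $F$, both with the empty tag.

Let $F=\bigvee_a\bigwedge_bF_{ab}$ have rank $j+1$. Auxiliary $j$-bags are defined first.

- If $j=0$, let $X_a$ be the zero vector with the empty tag, and let $Y_{ab}=N_{F_{ab}}$.
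- If $j\ge1$, let $X_a=[P_{F_{ab}}]_b$. Obtain $Y_{ab}$ from it by replacing only the $b$-th entry with $N_{F_{ab}}$.

In both cases $X_a\equiv Y_{ab}$ exactly when $F_{ab}$ is false. With $\mathcal Y_a=\{Y_{ab}\}_b$, set
$$N_F=[\mathcal Y_a]_a,\qquad P_F=[\mathcal Y_a\cup\{X_a\}]_a.$$
By (2), $P_F\equiv N_F$ exactly when every $a$ has some $b$ with $X_a\equiv Y_{ab}$. This proves (3). Each rank multiplies the size by a polynomial factor, and $h$ is fixed.

Take the bags $e\cdot P_{F_e}$ as positive examples and the bags $e\cdot N_{F_e}$ as negative ones. Add a positive $\langle x\rangle$ and a negative $\langle x'\rangle$, where $x$ and $x'$ are zero vectors with tags $(0,0)$ and $(0,1)$. This pair forces the selection of the tag. After that, only two examples with the same $e$ can collide. By (3), a solution of size at most $k+1$ exists exactly when at most $k$ variables satisfy $\bigwedge_eF_e$.

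### 2.4 The categorical problem belongs to W[2h+2]

Take one input $v_i$ per feature. For cells, let $D(x,x')=\bigvee_{i:x_i\ne x'_i}v_i$. For bags, let
$$D(B,B')=\bigvee_{A\in B}\ \bigwedge_{A'\in B'}D(A,A')\ \vee\bigvee_{A'\in B'}\ \bigwedge_{A\in B}D(A,A').\tag{4}$$
Then $D(B,B')$ states that the two projections differ. Each level of nesting adds one layer of ANDs and one of ORs. The conjunction of $D$ over all pairs with different targets has depth $2h+2$ and polynomial size. It accepts an input of weight $\min(k,n)$ exactly when a solution exists.

## 3 Circuit Complexity of Checking a Feature Set

For Boolean data, the circuit of Subsection 2.2 spends one level of weft in fetching the selected bits. The rest of it checks those bits, and does not depend on the entries of the data. Proving membership in W[2h+1] in this way would require a checker with $2h$ unbounded layers. It will be shown that none exists.

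Let $\mathrm{Check}_{h,k,m}$ be the Boolean function whose input describes $m$ positive and $m$ negative Boolean $h$-bags on $k$ features. At every level of nesting, a bag is given as a list of $m$ members, with repetitions allowed. The value is 1 when no positive example equals a negative one as a nested set.

An *$r$-junta* is a function of at most $r$ input bits. An *$r$-circuit* consists of $r$-juntas feeding a circuit of unbounded AND and OR gates. Its size counts juntas and gates, and its depth counts gates only.

**Proposition 3:** Fix $h\ge0$.

(a) $\mathrm{Check}_{h,k,m}$ has a $2k$-circuit of depth $2h+1$ and size $O(m^{2h+2})$.

(b) For every $c$ there is a $k_0$ such that the following holds for all $k\ge k_0$, all $r$, and all sufficiently large $m$. The function $\mathrm{Check}_{h,k,m}$ is not a disjunction of at most $m^r$ $r$-circuits, each of depth at most $2h$ and size at most $m^c$.

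Notice that $r$ is chosen after $k$. Thus (b) excludes size $f(k)m^{O(1)}$ for every $f$. It does so even if the checker may guess $f(k)\log m$ further bits and apply arbitrary functions to $f(k)$ inputs at a time.

The proof uses the following formulas. Let $T_0(q,N)$ be the OR of $N$ variables. Obtain $T_h(q,N)$ from $T_{h-1}(q,N)$ by replacing each variable with an AND of $q$ ORs, each on $N$ new variables.

**Lemma 2:** For all integers $h\ge0$ and $c\ge1$ there is a $q_0(h,c)$ such that the following holds for all $q\ge q_0(h,c)$, all $r$, and all sufficiently large $N$. The function $\neg T_h(q,N)$ is not a disjunction of at most $N^r$ $r$-circuits, each of depth at most $2h$ and size at most $N^c$.

Formulas of this shape are the skewed Sipser functions of Chen, Oliveira, Servedio and Tan [3]. Their argument gives much stronger size bounds, but it removes only one layer of the circuit for every two layers of the formula. The exact depth is needed here, so two must be removed. This is done in Subsections 3.1 and 3.2.

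**Proof of Proposition 3:** For (a), use the circuit of Subsection 2.4, where $D(x,x')$ is now a $2k$-junta.

For (b), let $c$ be a positive integer, $q=q_0(h,c+1)$ and $N=\lfloor m/q\rfloor$. The formula $\neg T_h(q,N)$ is a conjunction of $N$ $h$-formulas, with one variable in place of the test at each leaf. Form the projected examples of items 1 and 2 of Subsection 2.1, with $K=1$. The first bit of each positive cell is the variable of its leaf, and all other bits are constants.

The number $k_0=K'$ of bits per cell and the number of negative examples depend only on $q$ and $h$. For $k>k_0$, append zeros. For large $m$, repetitions bring all lists to length $m$. The argument for (1) applies to arbitrary values of the leaf variables, so this substitution turns $\mathrm{Check}_{h,k,m}$ into $\neg T_h(q,N)$. Since $m^c\le N^{c+1}$ and $m^r\le N^{r+1}$ for large $m$, Lemma 2 applies. □

### 3.1 A switching lemma for packets

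Suppose the variables are partitioned into *packets* of size $q$. A *$p$-restriction* treats the packets independently. It leaves a packet free with probability $p$, and otherwise gives it a uniformly random value other than $1^q$.

The next statement is a variant of Håstad's switching lemma [11], close to the one in [3]. It is proved by Razborov's encoding method [12].

**Lemma 3:** Let $G$ be a DNF with at most $\ell$ literals per term, in which no term contains a whole packet unnegated. For $p\le1/2$ and $s\ge1$, a $p$-restriction turns $G$ into a $q2^{qs}$-junta, except with probability at most $(4^{q+1}\ell p)^s$.

**Proof:** Discard contradictory terms and order the others. Given a restriction $\rho$, build a decision tree as follows. Take the first term not yet falsified. Stop if there is none or if it is satisfied. Otherwise query all the free packets it mentions, and repeat. If all paths query fewer than $s$ packets, the restricted function is a $q2^{qs}$-junta.

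Otherwise, take the first $s$ queries of some path. They come from terms $t_1,\dots,t_j$, and concern sets of packets $Q_1,\dots,Q_j$ with answers $\alpha_1,\dots,\alpha_j$. Let $\sigma_i$ assign the packets of $Q_i$ by setting the unnegated variables of $t_i$ to 1 and all others to 0. No packet receives $1^q$. Hence $\rho'=\rho\sigma_1\cdots\sigma_j$ is a possible restriction, and $\Pr[\rho]\le(2^{q+1}p)^s\Pr[\rho']$.

For each query, record the position of its packet in its term, the answer, and whether it is the last query for that term. There are at most $(2^{q+1}\ell)^s$ records.

The record and $\rho'$ determine $\rho$. Indeed, $t_1$ is the first term not falsified by $\rho'$, and the record then yields $Q_1$ and $\alpha_1$. After $\sigma_1$ is replaced by $\alpha_1$, the first term not falsified is $t_2$, and so on. Summing over all records and all $\rho'$ gives the bound. □

### 3.2 Two layers can be removed at a time

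Lemma 2 is proved by induction on $h$. For $h=0$, some junta accepts the zero vector. If $N>r$, it also accepts a nonzero vector, a contradiction.

Let $h\ge1$ and $a=c+2$. Take $q>a^2$ with $q\ge q_0(h-1,3ha^2c)$. Suppose that $\neg T_h(q,N)$ has a representation of the forbidden kind. Constants hidden by $O(\cdot)$ may depend on $h,c,q,r$.

By setting variables to 0, reduce the fan-in of all ORs of $T_h$ except the lowest ones to $u=\lfloor N^{1/(ha^2)}\rfloor$. There remain $L=(qu)^h$ lowest ORs, whose sets of variables are called *groups*. Observe that $L^{a^2}=O(N)$.

Consider one of the circuits. Let $\Phi$ consist of its juntas, their negations, its ANDs of juntas, and the negations of its ORs of juntas. Write each member of $\Phi$ as a CNF with an ordered list of clauses. Each clause has at most $r$ literals, on distinct variables. There are $O(N^c)$ members and $O(N^c)$ distinct clauses. Every gate with at most two layers of gates up to and including itself, called a *low* gate, computes a disjunction of members of $\Phi$ or the negation of one.

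**Keeping one variable per group.** Choose one variable from each group, uniformly and independently. Let $Y$ be the set chosen, and set all other variables to 0. Assignments are now identified with subsets of $Y$.

*Claim.* With probability $1-O(N^{-r-1})$, there is a set $U\subseteq Y$ with $|U|\le ra^2$ such that:

(i) every clause has fewer than $a$ variables in $Y\setminus U$;

(ii) whenever $\varphi\in\Phi$ accepts $y\subseteq Y$, there is a set $B$ with $y\cap U\subseteq B\subseteq y$ and $|B\setminus U|\le a^2$, such that $\varphi$ accepts every $y'$ with $B\subseteq y'\subseteq y$.

What matters is that the bound $a^2$ in (ii) depends on neither $q$ nor $r$.

To prove the claim, start with $U=\emptyset$ and enlarge it in rounds while (i) or (ii) fails. If (i) fails, add to $U$ exactly $a$ variables of $Y\setminus U$ from an offending clause.

Suppose instead that (i) holds and (ii) fails for $\varphi$ and $y$. Put $B_0=y\cap U$, and do the following for $i=0,\dots,a-1$, maintaining $B_i\subseteq y$ and $|B_i\setminus U|\le ia$.

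1. Since $B_i$ does not witness (ii), some $y'$ between $B_i$ and $y$ falsifies a clause of $\varphi$. Let $A_i$ be the set of negated variables of that clause. Then $A_i\subseteq y$, and $|A_i\setminus U|<a$ by (i).
2. Let $\kappa_i$ be the first clause of $\varphi$ whose set of negated variables is $A_i$ and which has no unnegated variable in $B_i$. The falsified clause shows that one exists.
3. Since $y$ satisfies $\kappa_i$, this clause has an unnegated variable $z_i\in y$. It lies outside $B_i\cup A_i$, and hence also outside $U$. Put $B_{i+1}=B_i\cup A_i\cup\{z_i\}$.

The round ends by adding $B_a$ to $U$. A round of either kind adds at most $a^2$ variables.

Record a round of the first kind by naming its $a$ variables. There are $O(N^c)$ possibilities. Record a round of the second kind by giving:

- the function $\varphi$;
- the sets $B_0$ and $A_i\cap U$, as sets of positions in $U$;
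- the groups of the variables in each $A_i\setminus U$;
- the position of each $z_i$ in $\kappa_i$.

During the first $r+1$ rounds $|U|=O(1)$, so there are $O(N^cL^{a^2})=O(N^{c+1})$ possibilities.

Now fix a sequence of $r+1$ records and replay it against a random $Y$. The member of $Y$ in a group is revealed only when the replay needs it. In each round the replay predicts $a$ variables: the named ones, or $z_0,\dots,z_{a-1}$. Each prediction is determined by the records and by what has already been revealed.

The sequence can be the true one only if every predicted variable lies in a group not yet revealed and turns out to belong to $Y$. This has probability at most $N^{-a(r+1)}$. Hence $r+1$ rounds occur with probability
$$O\big(N^{(c+1-a)(r+1)}\big)=O(N^{-r-1}),$$
and the claim follows.

There are at most $N^r$ circuits, so one $Y$ works for all of them, each with its own $U$. Fix this $Y$. The formula has become $T_{h-1}(q,u)$ with each variable replaced by an AND of $q$ variables. These sets of $q$ variables will be the packets.

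**Collapsing the low gates.** Take $\varphi\in\Phi$, a set $e\subseteq U$, and a set $B\subseteq Y\setminus U$ with $|B|\le a^2$. For $y\subseteq Y\setminus U$, define
$$\psi_{\varphi,e,B}(y)=\bigwedge_{y'\subseteq y}\varphi(e\cup B\cup y').$$
This function is decreasing in $y$. The conjunction over $y'$ can be taken clause by clause, so by (i) it is a CNF with fewer than $a$ literals per clause. By (ii),
$$\varphi(e\cup y)=\bigvee_B\big([B\subseteq y]\wedge\psi_{\varphi,e,B}(y)\big).\tag{5}$$

Apply a $p$-restriction with $p=u^{-1/4}$. Over all circuits there are $N^{O(1)}$ functions $\neg\psi_{\varphi,e,B}$, and Lemma 3 applies to each because $a<q$. Taking $s$ to be a large enough constant, all of them become $O(1)$-juntas with probability $1-o(1)$.

A decreasing junta is a disjunction of terms having only negated variables. By (5), for each fixed $e$, every disjunction of members of $\Phi$ is now a DNF with terms of length $O(1)$. Each term has at most $a^2<q$ unnegated variables.

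Lemma 3 is therefore applicable again. After a second $p$-restriction on the free packets, with probability $1-o(1)$, every low gate is an $O(1)$-junta for each $e$. Since $|U|=O(1)$, every low gate is itself an $O(1)$-junta. Replacing these gates by juntas leaves circuits of depth at most $2h-2$, with no increase in size.

**What remains of the formula.** The AND of an assigned packet is false. Each packet survives both restrictions independently with probability $u^{-1/2}$. By Chernoff's bound, with probability $1-o(1)$, every lowest remaining OR keeps at least $N'=\lfloor\sqrt u/2\rfloor$ free packets. Fix restrictions with all these properties.

Set further variables to 0 so that every OR has fan-in exactly $N'$, and identify the variables within each surviving packet. The formula is now $T_{h-1}(q,N')$.

For large $N$ we have $N\le (N')^{3ha^2}$. Thus, for some constant $r'$, the function $\neg T_{h-1}(q,N')$ is a disjunction of at most $(N')^{r'}$ $r'$-circuits of depth at most $2h-2$ and size at most $(N')^{3ha^2c}$. This contradicts the induction hypothesis, and Lemma 2 is proved. □

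## 4 Conclusions

Feature selection for bags of fixed depth $h$ has been shown to be W\*[h+2]-complete for Boolean data and W[2h+2]-complete for categorical data. The two classes coincide for ordinary examples, which explains why neither the star nor the alphabet is visible in the classical result. From $h=1$ on, removing the star is equivalent to the equality W\*[h+2] = W[h+2]. By Proposition 3, this cannot be achieved with a checker that sees only the selected bits.

Two questions remain. The first is whether a reduction that preprocesses the data can improve on W[2h+2], since Proposition 3 does not exclude this. The second concerns bags with multiplicities, where patients may differ only in the frequencies of their cell types. Neither membership proof given here covers that variant.

## References

[1] T. Bläsius, T. Friedrich, M. Schirneck. The complexity of dependency detection and discovery in relational databases. *Theoretical Computer Science* 900, 2022.

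[2] J. Chen, F. Zhang. On product covering in 3-tier supply chain models: natural complete problems for W[3] and W[4]. *Theoretical Computer Science* 363, 2006.

[3] X. Chen, I. C. Oliveira, R. A. Servedio, L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. *Proc. STOC*, 2016.

[4] Y. Chen, J. Flum, M. Grohe. An analysis of the W\*-hierarchy. *Journal of Symbolic Logic* 72, 2007.

[5] C. Cotta, P. Moscato. The k-Feature Set problem is W[2]-complete. *Journal of Computer and System Sciences* 67, 2003.

[6] S. Davies, S. Russell. NP-completeness of searches for smallest possible feature sets. *Proc. AAAI Fall Symposium on Relevance*, 1994.

[7] T. G. Dietterich, R. H. Lathrop, T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence* 89, 1997.

[8] R. G. Downey, M. R. Fellows. Threshold dominating sets and an improved characterization of W[2]. *Theoretical Computer Science* 209, 1998.

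[9] R. G. Downey, M. R. Fellows, U. Taylor. The parameterized complexity of relational database queries and an improved characterization of W[1]. *Proc. DMTCS*, 1996.

[10] J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.

[11] J. Håstad. Almost optimal lower bounds for small depth circuits. *Proc. STOC*, 1986.

[12] A. A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, Birkhäuser, 1995.

[13] A. Tibo, M. Jaeger, P. Frasconi. Learning and interpreting multi-multi-instance learning networks. *Journal of Machine Learning Research* 21, 2020.
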